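# Nearly tight query bounds for quantum-inspired algorithms for positive semidefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many queries a quantum-inspired classical algorithm needs to solve a consistent linear system $Ax=b$ with a real positive semidefinite matrix. The algorithm has sampling and query access to $A$, can sample from its diagonal, and must provide the entries of a vector $x$ with $\|x-A^+b\|\le\epsilon\|A^+b\|$. For $\tau=\mathrm{Tr}(A)\|A^+\|$ and $\epsilon$ below an absolute constant, the worst-case number of queries is
$$\widetilde\Theta\big(\min\{\tau^2/\epsilon^2,\ \tau^{5/2}/\epsilon\}\big).$$
The lower bound holds for computing a single entry, on singular matrices with condition number $\kappa=O(\log^2\tau)$. For such matrices, the bound $\widetilde O(\tau^2\kappa/\epsilon^2)$ of Shao and Montanaro [arXiv:2103.10309] is therefore nearly optimal down to $\epsilon\approx\tau^{-1/2}$. At higher precision it can be improved, and the correct dependence is $1/\epsilon$. The algorithm applies Kaczmarz projections to linear equations supplied by the row norms of $A$. For symmetric indefinite matrices, $1/\epsilon^2$ remains necessary.

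## 1 Introduction

Quantum-inspired algorithms, introduced by Tang [16], are classical algorithms that may sample the entries of a matrix according to their squared magnitudes. For low-rank linear systems they run in time nearly independent of the dimension [1, 4, 5, 6]. They are the classical benchmark for quantum linear solvers [8] that use the QRAM data structure [9].

Shao and Montanaro [13] built such algorithms from the randomized Kaczmarz method [15]. For consistent systems they state the bound $\widetilde O(\kappa_F^4\kappa^2/\epsilon^2)$. Chen et al. [3] later revisited the analysis and proved this bound for constructing a sparse description of the solution. In [13, Section 4.2], coordinate descent is used to obtain the better bound
$$\widetilde O(\tau^2\kappa/\epsilon^2),\qquad \tau=\mathrm{Tr}(A)\|A^+\|,\tag{1}$$
for symmetric positive definite matrices. An invertible matrix of this type has dimension at most $\tau$, so $\tau^2$ queries read all of it. The precision therefore affects the worst-case query count only for singular matrices, such as low-rank density matrices or the normal equations to which [13] applies (1). We study the whole positive semidefinite (PSD) class and ask how far (1) can be improved.

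The closest lower bounds concern sampling from the solution at fixed precision. Mande and Shao [10] proved $\widetilde\Omega(\kappa_F^2)$. Grønlund and Larsen [7] obtained an exponential quantum–classical separation for sparse systems. Chakrabarti, Herman, Kim and Ozgul [2] recently proved a nearly quartic bound in $\kappa_F$, which for well-conditioned positive definite systems reads $\Omega(\tau^2/\log\tau)$.

These results do not address the factor $1/\epsilon^2$. It is the usual cost of Monte Carlo estimation, and Bakshi and Tang [1] suggest that it is inherent for general singular value transformation. We show that for PSD systems it is necessary only above a threshold in $\epsilon$, and we find the complexity on both sides of that threshold.

### 1.1 Main results

Table 1 compares our bounds with earlier ones. In our results, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log\tau$ only.

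| | Complexity | Reference | Assumptions |
|---|---|---|---|
| Upper bounds | $\widetilde O(\kappa_F^4\kappa^2/\epsilon^2)$ time | [13], [3] | consistent |
| | $\widetilde O(\tau^2\kappa/\epsilon^2)$ time | [13] | positive definite |
| | $\widetilde O(\min\{\tau^2/\epsilon^2,\tau^{5/2}/\epsilon\})$ queries | Theorem 6 | PSD, consistent |
| Lower bounds | $\widetilde\Omega(\kappa_F^2)$ queries | [10] | one sample, fixed $\epsilon$ |
| | $\widetilde\Omega(\tau^2)$ queries | [2] | positive definite, one sample, fixed $\epsilon$ |
| | $\widetilde\Omega(\min\{\tau^2/\epsilon^2,\tau^{5/2}/\epsilon\})$ queries | Theorem 8 | PSD, consistent, one entry, $\epsilon\le1/5000$ |

*Table 1: Bounds for quantum-inspired linear solvers. Our access model is given in Definition 3.*

- For $\tau^{-1/2}\le\epsilon\le1/5000$ and polylogarithmic $\kappa$, the bound (1) cannot be improved on PSD systems by more than logarithmic factors.
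- For $\epsilon\le\min\{\tau^{-1/2},1/5000\}$, the query complexity is $\widetilde\Theta(\tau^{5/2}/\epsilon)$. The running time of our algorithm is also linear in $1/\epsilon$, but exceeds the query count by a factor of the rank.
- Positivity is essential. Symmetric indefinite systems of rank four need $\Omega(1/\epsilon^2)$ queries (Proposition 13).
- The lower bound concerns the standard sampling and query interface. Suppose that an algorithm may also read the internal nodes of the trees in the QRAM data structure. Then, in exact arithmetic, consistent PSD systems of rank $k$ can be solved exactly and deterministically with $O(k^4\log n)$ reads (Proposition 14).

### 1.2 Summary of the techniques

Write $A_{ij}=\langle g_i,g_j\rangle$ with $g_i\in\mathbb R^k$. Solving the system reduces to estimating $\Sigma=\sum_i g_ig_i^T$. Averaging sampled terms, as in sketching algorithms such as [4], leads to $1/\epsilon^2$. However, the squared norm of row $i$ of $A$ equals $\langle g_ig_i^T,\Sigma\rangle$. Every sampled term thus comes with an exact linear equation for $\Sigma$, whose normal vector is the term itself. Projecting the running average onto these equations reduces the error after $N$ samples from order $N^{-1/2}$ to order $N^{-1}$.

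This is a control variate method. The idea of beating the Monte Carlo rate by learning control variates from the samples is known [12], as is learning them by stochastic gradient descent [14].

The same equations obstruct a lower bound, because row norms must be prevented from revealing $\Sigma$. We hide a $K\times K$ sign matrix in rare vectors $g_i$, and use a small extra coordinate to give them the same row norm as common vectors. A symmetry of the construction then turns entry queries into equality tests between hidden names. Identifying one vector costs about $K$ tests, as in clustering with same-cluster queries [11].

The quantity that we hide is a Hadamard coefficient of the row sums of the sign matrix. This quantity, and a martingale bound for it, appear for unbiased signs in [2]. We connect it to the solution through a clock construction of the kind used in [8].

**Notation.** Matrices are real and arithmetic is exact. The matrix $A$ is $n\times n$ of rank $k$, with rows $A_{i*}$ and pseudoinverse $A^+$. We write $\kappa=\|A\|\|A^+\|$, $\kappa_F=\|A\|_F\|A^+\|$ and $x_*=A^+b$. Algorithms are given an upper bound $\tau$ on $\mathrm{Tr}(A)\|A^+\|$, so $k\le\tau$. Inner products of matrices are Frobenius inner products.

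## 2 A Kaczmarz iteration for estimating a mean

Let $\phi_1,\dots,\phi_N$ be independent, identically distributed, nonzero vectors with mean $M$. Suppose that each sample comes with the number $\langle\phi_t,M\rangle$. Set $X_0=0$ and
$$X_t=X_{t-1}+\frac{(t-1)\langle\phi_t,M\rangle-\langle\phi_t,X_{t-1}\rangle}{\|\phi_t\|^2}\,\phi_t+\phi_t.\tag{2}$$
The middle term projects $X_{t-1}$ onto a hyperplane containing $(t-1)M$. The last term adds the new sample.

**Lemma 1.** *If $\|\phi_t\|\le R$ almost surely, then for every fixed vector $Y$,*
$$\mathbb E\,\langle Y,X_N/N-M\rangle^2\le R^2\|Y\|^2/N^2.$$

*Proof.* Let $Q_t$ be the orthogonal projector onto $\phi_t^\perp$. Equation (2) says that
$$X_t-tM=Q_t\big(X_{t-1}-(t-1)M\big)+\phi_t-M.$$
Put $Y_N=Y$ and $Y_{t-1}=Q_tY_t$. Unrolling the recursion gives
$$\langle Y,X_N-NM\rangle=\sum_{t=1}^N\langle Y_t,\phi_t-M\rangle.$$
The vector $Y_t$ depends only on $\phi_{t+1},\dots,\phi_N$. The summands are therefore martingale differences in reverse time, and so are uncorrelated. The second moment of the sum is at most
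$$\sum_t\mathbb E\langle Y_t,\phi_t\rangle^2\le R^2\sum_t\mathbb E\big(\|Y_t\|^2-\|Y_{t-1}\|^2\big)\le R^2\|Y\|^2.\qquad\square$$

**Remark 2.** Relative errors of size $\eta$ in the numbers $\langle\phi_t,M\rangle$ change $\langle Y,X_N\rangle$ by at most $N\eta R\sum_t|\langle Y_t,\phi_t\rangle|/\|\phi_t\|\le N^{3/2}\eta R\|Y\|$. So $O(\log N)$ significant bits of these numbers suffice.

## 3 Preliminaries on the access model

**Definition 3 (Queries).** With sampling and query access $SQ(A)$ [5, 13], one query does one of the following:

1. It reads $A_{ij}$, $\|A_{i*}\|$ or $\|A\|_F$.
2. It draws $i$ with probability $\|A_{i*}\|^2/\|A\|_F^2$.
3. For a given $i$, it draws $j$ with probability $A_{ij}^2/\|A_{i*}\|^2$.

For PSD matrices we also allow reading $\mathrm{Tr}(A)$ and drawing $i$ with probability $A_{ii}/\mathrm{Tr}(A)$, as in the coordinate descent method of [13]. Access $Q(b)$ reads entries of $b$. Access $SQ(b)$ also reads $\|b\|$ and draws $i$ with probability $b_i^2/\|b\|^2$.

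**Definition 4 (Solver).** An *$\epsilon$-solver of cost $T\ge1$* defines, on each input, a random vector $x$ with $\|x-x_*\|\le\epsilon\|x_*\|$ with probability at least $0.99$. Given an index $i$, it outputs $x_i$ after at most $T$ queries, including preprocessing. The vector $x$ does not depend on $i$.

Any algorithm that returns $SQ(x)$ is a solver in this sense.

We will use the following identities. Let $A=GG^T$, where $G\in\mathbb R^{n\times k}$ has rank $k$ and rows $g_i$. Let $b=Gc$ and $\Sigma=G^TG$. The eigenvalues of $\Sigma$ are the nonzero eigenvalues of $A$, and $A^+=G\Sigma^{-2}G^T$. Hence
$$\|A_{i*}\|^2=g_i^T\Sigma g_i,\qquad x_*=G\Sigma^{-1}c,\qquad \|x_*\|^2=c^T\Sigma^{-1}c.\tag{3}$$

**Lemma 5 (Matrix Chernoff bound [17]).** *Let $\psi_1,\dots,\psi_N$ be independent $k\times k$ PSD matrices with mean $I$ and norm at most $\tau$. Their average has an eigenvalue below $1/2$ with probability at most $ke^{-N/(8\tau)}$.*

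## 4 The algorithm for positive semidefinite systems

**Theorem 6.** *Let $A$ be PSD, let $b\ne0$ lie in its range, and let $0<\epsilon<1$. Given $SQ(A)$, diagonal sampling and $Q(b)$, there is an algorithm that makes*
$$O\Big(k\tau\Big(\log 2\tau+\min\Big\{\frac1{\epsilon^2},\frac{\sqrt k}{\epsilon}\Big\}\Big)\Big)$$
*queries and, with probability at least $0.99$, returns a $k$-sparse vector $y$ such that $x=Ay$ satisfies $\|x-x_*\|\le\epsilon\|x_*\|$. It also returns $\|x_*\|^2$ to relative error $\epsilon$. Its arithmetic cost is $O(k)$ times the displayed bound. Afterwards an entry of $x$ costs $k$ queries, and a sample with probabilities $x_i^2/\|x\|^2$ costs $O(k\tau)$ queries in expectation.*

*Proof.* Put $R=\mathrm{Tr}(A)$ and $q_i=A_{ii}/R$. We use only that $q$ can be sampled and evaluated, and that
$$A_{ii}\le Rq_i,\qquad R\|A^+\|\le\tau.\tag{4}$$

*Step 1: find coordinates.* Start with $J=\emptyset$ and draw $\lceil300\tau(1+\ln\tau)\rceil$ indices from $q$. Add an index to $J$ whenever this keeps $A_{JJ}$ nonsingular. With an incremental Cholesky factorization, each draw costs $O(k)$ queries and $O(k^2)$ operations.

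Fix any factorization as in (3), and let $\Pi$ project onto the orthogonal complement of $\{g_i:i\in J\}$. If $\Pi$ has rank $d$, the next draw is added with probability at least
$$\sum_i\|\Pi g_i\|^2/R=\mathrm{Tr}(\Pi\Sigma)/R\ge d/\tau.$$
The expected number of draws needed to reach $|J|=k$ is thus at most $\tau(1+\ln k)$. So this step fails with probability at most $1/300$.

On success, write $A_{JJ}=CC^T$, and put $g_i=C^{-1}A_{Ji}$ and $c=C^{-1}b_J$. Since $A=A_{*J}A_{JJ}^{-1}A_{J*}$, we have $A=GG^T$ and $b=Gc$. Each $g_i$ costs $k$ queries.

*Step 2: estimate $\Sigma$.* For $i$ drawn from $q$, let $\phi=g_ig_i^T/q_i$. Then $\mathbb E\phi=\Sigma$ and $\|\phi\|_F\le R$. By (3), one further query gives $\langle\phi,\Sigma\rangle=\|A_{i*}\|^2/q_i$. For an estimate $\widehat\Sigma$, define
$$\Delta=\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I,\qquad v=\Sigma^{-1/2}c.$$
We arrange that each of the following two conditions fails with probability at most $1/400$:
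$$I+\Delta\succeq I/2,\qquad \|\Delta v\|\le\epsilon\|v\|/2.\tag{5}$$

If $\epsilon\le k^{-1/2}$, run (2) for $N=\lceil40\tau\sqrt k/\epsilon\rceil$ steps and set $\widehat\Sigma=X_N/N$. For unit vectors $u,u'$, Lemma 1 with $Y=\Sigma^{-1/2}uu'^T\Sigma^{-1/2}$ gives $\mathbb E(u^T\Delta u')^2\le\tau^2/N^2$. Summing over orthonormal bases,
$$\mathbb E\|\Delta v\|^2\le\frac{\epsilon^2\|v\|^2}{1600},\qquad \mathbb E\|\Delta\|_F^2\le\frac{k\epsilon^2}{1600}\le\frac1{1600}.$$
Markov's inequality gives (5).

If $\epsilon>k^{-1/2}$, let $\widehat\Sigma$ be the ordinary average of $N=\lceil1600\tau/\epsilon^2+8\tau\ln(400k)\rceil$ samples. The matrix $\psi=\Sigma^{-1/2}\phi\Sigma^{-1/2}$ is PSD, with mean $I$ and norm at most $\tau$. Lemma 5 gives the first condition. Since $\psi^2\preceq\tau\psi$, we have $\mathbb E\|\Delta v\|^2\le\tau\|v\|^2/N$, which gives the second.

In both cases a sample costs $O(k)$ queries and $O(k^2)$ operations.

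*Step 3: solve.* Put $w=\widehat\Sigma^{-1}c$, and let $y$ equal $C^{-T}w$ on $J$ and zero elsewhere. Then $x=Ay=Gw$. By (3) and (5),
$$\|x-x_*\|=\|(I+\Delta)^{-1}v-v\|=\|(I+\Delta)^{-1}\Delta v\|\le\epsilon\|v\|=\epsilon\|x_*\|.$$
The number $c^Tw=\langle x_*,x\rangle$ is within $\epsilon\|x_*\|^2$ of $\|x_*\|^2$.

To sample from $x$, draw $i$ from $q$ and accept it with probability $x_i^2/(Rq_i\|w\|^2)$, which is at most $1$ by (4). A trial succeeds with probability $w^T\Sigma w/(R\|w\|^2)\ge1/\tau$. $\square$

**Remark 7.** Without diagonal sampling, take $q_i=\|A_{i*}\|^2/\|A\|_F^2$ and $R=\|A\|_F\kappa_F$. Then (4) holds with $\kappa_F^2$ in place of $\tau$, and so does the theorem.

## 5 The lower bound

**Theorem 8.** *Let $K=2^\ell$ with $\ell\ge2$, and let $0<\epsilon\le1/5000$. There is a family of consistent PSD systems with*
$$n=\mathrm{poly}(K,1/\epsilon),\qquad \mathrm{Tr}(A)\|A^+\|=O(K\ell^3),\qquad \kappa=O(\ell^2),$$
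*on which every $\epsilon$-solver has cost*
$$\Omega\big(\min\{K^2/\epsilon^2,\ K^{5/2}/\epsilon\}\big).$$
*This holds even when the solver has $SQ(A)$, diagonal sampling and $SQ(b)$.*

For $\tau$ above an absolute constant, taking $K=\Theta(\tau/\log^3\tau)$ gives the last row of Table 1. The family also has $\kappa_F^2=O(K\ell^5)$. By Remark 7, the complexity in terms of $\kappa_F$ is therefore $\widetilde\Theta(\min\{\kappa_F^4/\epsilon^2,\kappa_F^5/\epsilon\})$, with or without diagonal sampling.

### 5.1 The hard systems

Set $\gamma=\max\{K^{-1/2},2400\epsilon\}$, and let $p$ be the integer power of two in $[300\epsilon/\gamma,600\epsilon/\gamma)$. Then $\gamma\le1/2$ and $p\le1/4$.

Index $\mathbb R^K$ by $\mathbb F_2^\ell$, with standard basis $e_a$. Draw independent uniform signs $\xi_a$. Given these, draw independent signs $S_{aa'}$ with mean $\gamma\xi_a$. They form the hidden $K\times K$ matrix $S$.

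Let $H_h$ be the Hadamard gate on bit $h$, and put $U_h=H_h\cdots H_1$ and $U_0=I$. We work in a space of dimension $k=(6\ell+8)K$ with orthonormal basis
$$e_{s,t,h,a}\quad\text{and}\quad f_{r,a}.$$
Here $s\in\{\mathsf L,\mathsf R\}$ is a *side*, $t\in\{0,1,2\}$ a *colour*, $h\in\{0,\dots,\ell\}$ a *layer*, $r\in\{0,1\}$, and $a\in\mathbb F_2^\ell$. For $w\in\mathbb R^K$, write $e_{s,t,h}(w)=\sum_aw_ae_{s,t,h,a}$. The vectors with a fixed pair $(s,t)$ span a *block*.

We assign masses $m(g)$ to four families of vectors. A mass given to $\pm g$ is split equally between $g$ and $-g$.

1. **Links.** For $h\ge1$, each $\pm\big(e_{s,t,h,a}-e_{s,t,h-1}(H_he_a)\big)$ has mass $1$.
2. **Ends.** Each $\pm e_{s,t,\ell,a}$ has mass $1/\ell$.
3. **Cross vectors.** These have total mass $3K/\ell$, distributed according to the law of
$$\sigma e_{\mathsf L,t,0,a}+\sigma'e_{\mathsf R,t',0,a'}+\sigma''K^{-1/2}f_{r,a''}.$$
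Here $t,a,a',a''$ and the signs $\sigma,\sigma''$ are independent and uniform. With probability $p$ the vector is *rare*: $t'=t$, $r=1$ and $\sigma'=\sigma S_{aa'}$. Otherwise $t'$ is uniform among the other two colours, $r=0$, and $\sigma'$ is uniform.
4. **Tags.** Each $\pm f_{r,a}$ has mass $d_r-3p_r/(\ell K)>0$, where $p_1=p$, $p_0=1-p$, $d_1=1$ and $d_0=1+2p/\ell$.

The *kind* of a vector is its family, together with $h$ for a link and $r$ for a tag. All cross vectors have the same kind.

Let $n_0$ be a multiple of $16\ell K^2/p$, to be fixed later. Every $n_0m(g)$ is then an integer. Let $G$ have $n_0m(g)$ rows equal to $g/\sqrt{n_0}$ for each $g$, in uniformly random order. We say that such a row index *carries* $g$. Define
$$A=GG^T,\qquad b=Gc,\qquad c=e_{\mathsf R,0,\ell,0}.$$
Thus $\Sigma=\sum_gm(g)gg^T$.

**Lemma 9.** *The following hold for every $S$.*

*(a) The diagonal entries of $\Sigma$ lie in $[1,2]$. Also $\|\Sigma\|\le5$, $\|\Sigma^{-1}\|\le\ell(\ell+1)$ and $\|x_*\|^2\le\ell$.*

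*(b) For $g$ of positive mass, $\|g\|^2$ and $g^T\Sigma g$ depend only on the kind of $g$, and $g^T\Sigma g\ge\|g\|^2$. Neither $\mathrm{Tr}(\Sigma)$ nor $\|\Sigma\|_F$ depends on $S$.*

*(c) Define $F,F'\in\mathbb R^K$ by*
$$F_j=\frac1K\sum_{a,a'}(-1)^{j\cdot a}S_{aa'},\qquad F'_j=-\frac{9K}{p\ell}\langle e_{\mathsf L,0,\ell,j},\Sigma^{-1}c\rangle.$$
*Then $\|F'-F\|\le\|F\|/35$.*

*Proof.* Put $\theta=p/(\ell K)$. The cross vectors contribute $1/\ell$ to each diagonal entry in layer $0$, and $3p_r/(\ell K)$ to that of $f_{r,a}$. Their only off-diagonal contribution is the symmetric matrix $E$ with entries $\theta S_{aa'}$ between $e_{\mathsf L,t,0,a}$ and $e_{\mathsf R,t,0,a'}$. Write $\Sigma=\Sigma_0+E$. Then $\Sigma_0f_{r,a}=d_rf_{r,a}$.

Up to sign, the links at level $h$ of a block are $e_{s,t,h}(U_hw)-e_{s,t,h-1}(U_{h-1}w)$, where $w=U_h^Te_a$ runs over an orthonormal basis. So in the basis $e_{s,t,h}(U_he_a)$, the matrix $\Sigma_0$ acts on each block as $B\otimes I_K$. Here $B$ is the Laplacian of the path $0,1,\dots,\ell$, with $1/\ell$ added to its first and last diagonal entries. Multiplication by $B$ verifies that
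$$(B^{-1})_{hh'}=\frac{(\ell+h)(2\ell-h')}{3\ell}\qquad(h\le h').\tag{6}$$

(a) The claims about the diagonal and $\|\Sigma\|$ follow from this description and $\|S\|\le K$. The matrix $E$ is supported on layer $0$ and has norm at most $p/\ell$, so $\pm E\preceq p\Sigma_0$. Hence $\Sigma\succeq\frac34\Sigma_0$. By (6), $\|B^{-1}\|\le\mathrm{Tr}(B^{-1})\le\frac34\ell(\ell+1)$ and $c^T\Sigma_0^{-1}c=2\ell/3$. This gives the other two bounds.

(b) The value of $g^T\Sigma g$ is $B_{hh}+B_{h-1,h-1}+2$ for a link, $1+1/\ell$ for an end, and $d_r$ for a tag. For a cross vector it is
$$2(1+1/\ell)+2\theta r+d_r/K.$$
This is the same for $r=0$ and $r=1$, by the choice of $d_0$. The corresponding values of $\|g\|^2$ are $2$, $1$, $1$ and $2+1/K$. Finally, changing $S$ only changes signs of off-diagonal entries of $\Sigma$.

(c) Put $z=U_\ell^Te_0=K^{-1/2}(1,\dots,1)^T$, so that $F=U_\ell Sz$. In the convergent series $\Sigma^{-1}=\sum_{i\ge0}(-\Sigma_0^{-1}E)^i\Sigma_0^{-1}$, only odd terms connect the two sides. Since $(B^{-1})_{0\ell}=\ell/3$ and $(B^{-1})_{00}=2\ell/3$, summing these terms gives
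$$F'=U_\ell\Big(I-\big(\tfrac{2p}{3K}\big)^2SS^T\Big)^{-1}Sz.$$
The matrix subtracted from $I$ has norm at most $4p^2/9\le1/36$, which proves (c). $\square$

### 5.2 What one entry of the solution reveals

Choose $i$ uniformly among the $n_0K/\ell$ indices that carry a vector of the form $\sigma e_{\mathsf L,0,\ell,j}$. The pair $(j,\sigma)$ is uniform and independent of $S$. Run an $\epsilon$-solver on $i$, and set
$$\widehat F=-\frac{9K}{p\ell}\,\sigma\sqrt{n_0}\,x_i,\qquad V=\mathbb EF_j^2=1+(K-1)\gamma^2\ge K\gamma^2.$$

**Lemma 10.** *With the convention $\mathrm{sgn}(0)=1$, we have $\mathbb E[F_j\,\mathrm{sgn}\widehat F]\ge\sqrt V/4$.*

*Proof.* Let $\mathcal G$ be the event $\|x-x_*\|\le\epsilon\|x_*\|$. If $x_i$ were exact, then $\widehat F$ would equal $F'_j$, by (3). Fix the system and a vector $x$ for which $\mathcal G$ holds. By Lemma 9, the root mean square of $\widehat F-F_j$ over $i$ is at most
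$$\frac{9K}{p\ell}\sqrt{\frac\ell K}\,\epsilon\sqrt\ell+\frac{\|F\|}{35\sqrt K}\le0.03\,\gamma\sqrt K+\frac{\|F\|}{35\sqrt K}.$$
Therefore $\mathbb E[|\widehat F-F_j|1_{\mathcal G}]\le(0.03+1/35)\sqrt V$.

Flipping a row of $S$ preserves its law, so $F_j$ is distributed as $F_0$. All second moments of entries of $S$ are nonnegative. Each fourth moment is zero, or equals the product of two second moments for one of the three pairings. Hence $\mathbb EF_j^4\le3V^2$, and Hölder's inequality gives $\mathbb E|F_j|\ge\sqrt{V/3}$.

Finally,
$$F_j\,\mathrm{sgn}\widehat F\ge|F_j|-2|\widehat F-F_j|1_{\mathcal G}-2|F_j|1_{\mathcal G^c}.$$
By Cauchy–Schwarz, $\mathbb E[|F_j|1_{\mathcal G^c}]\le0.1\sqrt V$. The lemma follows from $3^{-1/2}-2(0.03+1/35)-0.2>1/4$. $\square$

### 5.3 A game on a forest

We bound what the queries reveal about $S$ using the following game. A player builds a forest. Each node $v$ has a public side $s_v$ and a hidden *label*. The label consists of a colour $t_v$, a *name* $\nu_v=(\alpha_v,\zeta_v)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$, and a sign $\sigma_v$. A node whose label has been revealed is *exposed*.

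Initially there are two isolated exposed nodes $v_{\mathsf L},v_{\mathsf R}$, one on each side, with colour $0$, name $0$ and sign $+1$. There are four moves.

- **Root.** Create an isolated node on a chosen side, with a uniform label.
- **Child$(v,a)$.** Attach a new leaf $w$ to $v$, on the opposite side and with a uniform name. The *entry* $S(vw)$ of the new edge is $S_{a+\alpha_v,\alpha_w}$ if $s_v=\mathsf L$, and $S_{\alpha_w,a+\alpha_v}$ otherwise. With probability $p$, set
$$t_w=t_v,\qquad \sigma_w=\sigma_v(-1)^{\zeta_v\cdot a}S(vw).\tag{7}$$
Otherwise $t_w$ is uniform among the other two colours, and $\sigma_w$ is uniform.
- **Test.** Choose distinct nodes $v,w$, a surjective linear map $\lambda:\mathbb F_2^{2\ell}\to\mathbb F_2^\ell$, and $a\in\mathbb F_2^\ell$. Learn whether $\lambda(\nu_v+\nu_w)=a$.
- **Request.** Have a chosen node exposed.

After a test, each of its unexposed nodes is requested *automatically* if the answer was positive, or if that node has now been in $K/2$ tests. In answering a request, the referee may reveal more about the same tree, by a rule given in Appendix A. These extra exposures do not count as requests. The *history* $\mathcal H$ consists of the player's coins and everything revealed.

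**Lemma 11.** *Suppose that a player halts almost surely, and makes $T_1$ tests and $T_2$ requests in expectation, automatic requests included.*

*(a) The expected number of automatic requests is at most $8T_1/K$.*

*(b) If $j$ is determined by the player's coins, then $\mathbb E\big[\mathbb E[F_j\mid\mathcal H]^2\big]\le512\,\gamma^4p\,T_2$.*

**Lemma 12.** *There is an absolute constant $C_0$ with the following property. Suppose that the solver has cost $T$ and $n_0\ge C_0T^2$. Then a player who draws $(j,\sigma)$ can reproduce $\widehat F$, under a coupling with the same $(S,j,\sigma)$, except with probability $1/400$. The player makes $O(T)$ tests and $O(T/K)$ requests in expectation.*

These lemmas are proved in Appendices A and B.

*Proof of Theorem 8.* We may assume that $T\le K^3/\epsilon$, since otherwise the bound holds. Let $n_0$ be the least admissible integer above $C_0K^6/\epsilon^2$. Then $n=\mathrm{poly}(K,1/\epsilon)$, and Lemma 9(a) gives the bounds on $\mathrm{Tr}(A)\|A^+\|$ and $\kappa$.

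Let $\chi$ be the sign of the player's output in Lemma 12. By Lemma 10 and Cauchy–Schwarz,
$$\mathbb E[F_j\chi]\ge\sqrt V/4-2\sqrt{V/400}\ge\sqrt V/7.$$
Since $\chi$ is determined by $\mathcal H$, Lemma 11(b) gives
$$\frac{K\gamma^2}{49}\le\frac V{49}\le\mathbb E\big[\mathbb E[F_j\mid\mathcal H]^2\big]=O\Big(\frac{\gamma^4pT}{K}\Big).$$
Thus $T=\Omega(K^2/(p\gamma^2))=\Omega(K^2/(\epsilon\gamma))$. Substituting the value of $\gamma$ completes the proof. $\square$

## 6 Discussion

### 6.1 Indefinite systems

Theorem 6 does not extend to all symmetric matrices. This follows from the usual reduction from estimating the bias of a coin.

**Proposition 13.** *For $\epsilon\le1/100$, an $\epsilon$-solver for consistent symmetric systems of rank $4$ with $\kappa\le2$ needs $\Omega(1/\epsilon^2)$ queries to $SQ(A)$. This holds even if $b$ and all $|A_{ij}|$ are known.*

*Proof.* Fix a rational $\rho_0\in[10\epsilon,20\epsilon]$. Let $u\in\{\pm1\}^N$ be uniformly random subject to having mean $\rho$, where $\rho=\pm\rho_0$. Let $C$ have the two rows $\mathbf 1/\sqrt N$ and $u/\sqrt N$. Take
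$$A=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\qquad b=e_1,\qquad\text{so that}\qquad x_*=\Big(0,0,\frac{\mathbf 1-\rho u}{\sqrt N(1-\rho^2)}\Big).$$
The nonzero singular values are $\sqrt{1\pm\rho}$, and $\|x_*\|^2\le2$. A successful $x$ has error at least $\rho_0/\sqrt N$ on at most $2\%$ of the last $N$ coordinates. So one random coordinate of $x$, together with the corresponding entry of $u$, gives the sign of $\rho$ with probability at least $0.97$. Each query reveals at most one entry of $u$. For large $N$, deciding this sign takes $\Omega(1/\rho_0^2)$ entries. $\square$

### 6.2 Reading the data structure directly

The data structure of [9] implements $SQ(A)$ with binary trees. For every dyadic interval $D$, these store $\sum_{j\in D}\|A_{j*}\|^2$ and, for each row $i$, the sum $\sum_{j\in D}A_{ij}^2$. Proposition 13 remains true if the sums can be read, since they depend only on magnitudes. For PSD matrices, the sums remove the dependence on $\epsilon$ and $\kappa$ entirely.

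**Proposition 14.** *Let $A$ be PSD of rank $k$, and let $b$ lie in its range. In exact arithmetic, a deterministic algorithm that reads $O(k^4\log n)$ entries and stored sums finds a $k$-sparse $y$ with $Ay=A^+b$.*

*Proof.* Put $\Phi_i=g_ig_i^T$. Then $\langle\Phi_i,\Phi_j\rangle=A_{ij}^2$ and $\langle\Phi_i,\Sigma\rangle=\|A_{i*}\|^2$. Maintain a set $J$, initially empty, for which the $\Phi_i$ are linearly independent. These inner products determine the orthogonal projection $\sum_{i\in J}w_i\Phi_i$ of $\Sigma$ onto their span. Let $Z$ be the residual, and set
$$\rho_j=\langle Z,\Phi_j\rangle=\|A_{j*}\|^2-\sum_{i\in J}w_iA_{ij}^2.$$
The sum of $\rho_j$ over a dyadic interval takes $|J|+1$ reads. Its sum over all $j$ is $\langle Z,\Sigma\rangle=\|Z\|_F^2$.

If $Z\ne0$, binary search finds $j$ with $\rho_j>0$. Then $\Phi_j$ lies outside the current span, and we add $j$ to $J$. There are at most $k(k+1)/2$ such rounds, each with $O(k^2\log n)$ reads.

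At the end $\Sigma=\sum_{i\in J}w_ig_ig_i^T$, so these $g_i$ span $\mathbb R^k$. Choose coordinates among them as in Step 1 of Theorem 6, and run Step 3 with the exact $\Sigma$. $\square$

## 7 Outlook

We have determined the query complexity of consistent PSD systems up to powers of $\log\tau$, but not the optimal running time. At high precision it lies between $\widetilde\Omega(\tau^{5/2}/\epsilon)$ and $O(\tau^{7/2}/\epsilon)$. Our hard systems have condition number $O(\log^2\tau)$, and we do not know whether the same lower bound holds for constant $\kappa$. The lower bound also relies on queries to entries of the solution, so it does not apply to algorithms that only produce samples.

## Appendix A Analysis of the game

We prove Lemma 11. Fix the player's coins.

**The referee's rule.** A *component* is a connected component of the unexposed nodes. If a component is adjacent to two exposed nodes, the path between them is its *bridge*. A bridge has at least two edges. The referee maintains two invariants:

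1. Each component is adjacent to at most two exposed nodes.
2. No bridge is monochromatic.

A *step at $u$* exposes the unexposed node $u$. There are at most two paths from $u$ to previously exposed nodes whose interior nodes are all unexposed. For each such path, the referee announces whether it is monochromatic, and if so exposes all its nodes.

Suppose that an unexposed node $v$ is requested. If its component has a bridge, the referee first makes a step at the node of the bridge nearest to $v$, which is an interior node. If $v$ is then still unexposed, or if there was no bridge, its component has at most one exposed neighbour. In that case the referee makes a step at $v$.

Each step preserves both invariants, as does adding a root or a leaf. Every request causes at most two steps.

**The conditional distribution.** Call an edge *charged* if its ends are exposed and have the same colour. By (7), the history determines the position and value of the entry of each charged edge.

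Consider a history between moves or steps. It fixes the shape of the forest and the parameters of all moves. A labelling of this forest produces the history exactly when:

- the exposed labels have their recorded values;
- the names agree with the answers to the tests;
- no present bridge is monochromatic.

Earlier announcements add no further condition, because an announced path is now either fully exposed or contains a present bridge.

Fix $S$ and all names and colours satisfying these conditions. Cut the forest at its bichromatic edges, obtaining monochromatic clusters. Signs in different clusters are independent. Within a cluster, relative signs are determined by (7). The overall sign is uniform, unless the cluster contains an initial node, in which case it is fixed.

Since no bridge is monochromatic, the exposed nodes of each cluster form a connected set. The probability of the recorded signs is therefore a power of $1/2$ determined by the history, multiplied by the indicator that $S$ has the recorded values on charged edges.

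The probability of the history thus factors into a function of the unexposed names, a function of the unexposed colours, and a function of $S$. Given the history, these three are independent, and:

- **(N)** the names are uniform subject to the test answers;
- **(C)** the colours have their original law, conditioned on the exposed colours and on no bridge being monochromatic;
- **(S)** $S$ has its original law, conditioned on the entries of the charged edges.

**Proof of (a).** Consider a test involving an unexposed node $v$, and condition on all other names. The node has been in fewer than $K/2$ tests, all negative, and each excluded a $1/K$ fraction of its possible names. By (N), the new test is positive with probability at most $2/K$.

Positive tests therefore cause at most $4T_1/K$ requests in expectation. Each test involves two nodes, so the expected number of nodes that reach $K/2$ tests is also at most $4T_1/K$.

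**Proof of (b).** Colours along a path form a Markov chain. Its symmetric transition matrix $\Gamma$ has diagonal entries $p$ and off-diagonal entries $(1-p)/2$. Thus
$$\Gamma^L(t,t')=\tfrac13+\Big(\frac{3p-1}2\Big)^L\big(1_{t=t'}-\tfrac13\big).$$
These entries are at most $1/2$ for $L\ge1$, and at least $1/4$ for $L\ge2$. Under (C), components are independent. Unexposed subtrees hanging from a path can be summed out without affecting its law.

Consider one of the paths announced in a step, and let $d$ be its number of edges. If the component had one exposed neighbour, the path is monochromatic with probability $p^d$. If it had a bridge of length $L>d$ with end colours $t,t'$, this probability is at most
$$\frac{p^d\,\Gamma^{L-d}(t,t')}{\Gamma^L(t,t')-p^L}\le\frac{p^d/2}{1/4-1/16}\le4p^d.$$

The newly charged edges are exactly the edges of the announced monochromatic paths. Let $Z$ be their number. There are at most two paths, and $d^2p^d\le p$ because $p\le1/4$. Conditionally on the history before the step,
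$$\mathbb EZ^2\le16\max_{d\ge1}d^2p^d\le16p.\tag{8}$$

Next, we bound the effect of conditioning on one more entry of $S$. Suppose that $e$ entries of row $a$ are known and have sum $u$. The conditional mean of $\xi_a$ is $\tanh(u\operatorname{artanh}\gamma)$, so the conditional mean of the row sum is
$$u+(K-e)\gamma\tanh(u\operatorname{artanh}\gamma).$$
Since $\operatorname{artanh}\gamma\le2\gamma$, one more entry changes this by at most $2+2K\gamma^2\le4K\gamma^2$. Other rows are unaffected. So the conditional mean of $F_j$ changes by at most $4\gamma^2$.

By (S), the bounded martingale $\mathbb E[F_j\mid\text{history}]$ starts at zero and changes only in steps, each time by at most $4\gamma^2Z$. Its increments are orthogonal, and there are at most $2T_2$ steps in expectation. By (8), its final second moment is at most $16\gamma^4\cdot16p\cdot2T_2$. Averaging over the coins completes the proof. $\square$

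## Appendix B Simulation of the queries

We prove Lemma 12.

**Removing repeated indices.** An index is *met* once it has been given to the solver or named by it. At most $2T+1$ indices are met. Every sampling query draws a vector with probability proportional to $m(g')\omega(g')$, where $\omega(g')$ is one of
$$\|g'\|^2,\qquad g'^T\Sigma g',\qquad \langle g,g'\rangle^2.$$
In the last case, $g$ is $c$ or the vector of a met index.

Define an ideal oracle as follows. A sampling query returns a uniformly random unmet index, carrying a fresh draw from the appropriate law. An unmet index named by the solver receives a fresh draw with $\omega=1$.

By Lemma 9, we have $\omega=O(1)$ and $\sum_{g'}m(g')\omega(g')\ge1$. So a real sample hits a met index with probability $O(T/n_0)$. Given the past, the remaining rows are in uniform order. Drawing one of them without replacement differs from drawing with replacement by $O(T/n_0)$ in total variation.

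For each $(S,j,\sigma)$, the two oracles can therefore be coupled with failure probability $O(T^2/n_0)$. This is at most $1/400$ when $C_0$ is large. It remains to simulate the ideal oracle exactly.

**Describing vectors by nodes.** For a node $v$, define the signed Pauli matrix $P_v$ by $P_ve_a=\sigma_v(-1)^{\zeta_v\cdot a}e_{a+\alpha_v}$. Conjugation by $H_h$ exchanges the $h$-th bits of $\alpha_v$ and $\zeta_v$, up to a sign. Hence
$$[v,h,a]:=e_{s_v,t_v,h}(U_hP_vU_h^Te_a)=\pm e_{s_v,t_v,h,\,a+\lambda_h(\nu_v)},\tag{9}$$
where $\lambda_h(\alpha,\zeta)=(\zeta_1,\dots,\zeta_h,\alpha_{h+1},\dots,\alpha_\ell)$.

The linear map $e_{s_v,t_v,h,a}\mapsto[v,h,a]$ is a signed permutation of the basis of a block. It permutes the ends of the block. It also permutes the links, because
$$(U_{h-1}P_vU_{h-1}^T)H_h=H_h(U_hP_vU_h^T).$$

The player describes each vector by at most three terms with known coefficients.

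- A link or an end is a combination of symbols $[v,h,a]$ for one node $v$.
- A tag is $\pm f_{r,\alpha_u}$, where $r$ is known and $u$ is a *tag node*, meaning a root that never receives children.
- A cross vector is $\pm([v,0,a]+[w,0,0])\pm K^{-1/2}f_{r,\alpha_u}$. Here $w$ was created by Child$(v,a)$, $u$ is a tag node, and $r=1_{t_v=t_w}$ may be unknown to the player.

To *open* a cross vector is to request $v$ and $w$, which reveals $r$. When a tag node is exposed, the player opens the cross vector, if any, for which that node was created. Two descriptions will share a tag node only if $r$ is known in both.

Initially $c=[v_{\mathsf R},\ell,0]$, and the index given to the solver carries $\sigma[v_{\mathsf L},\ell,j]$.

**Norms and entries.** By Lemma 9(b), the player knows the trace, all norms and all diagonal entries. Any other entry of $A$ or $b$ is a known multiple of an inner product, which is computed term by term.

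Symbols on different sides or layers are orthogonal, and symbols with the same node have a known inner product. For $[v,h,a]$ and $[w,h,a']$ with $v\ne w$, test whether $\lambda_h(\nu_v+\nu_w)=a+a'$. If not, the inner product is zero by (9). If so, both nodes are now exposed and it can be computed.

Tag terms are orthogonal to all symbols (9). Two tag terms with distinct nodes are compared by testing $\alpha_u=\alpha_{u'}$. After a positive answer, the opening rule supplies both values of $r$. So an inner product takes $O(1)$ tests.

**Draws that do not depend on a row.** The weights $1$, $\|g'\|^2$ and $g'^T\Sigma g'$ are constant on each kind. The player therefore chooses the kind with known probabilities, and then draws from $m$ within it.

- For a link or an end, create a root on a uniform side, and apply (9) to a uniform vector of that kind.
- For a tag, create a tag node and choose a uniform sign.
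- For a cross vector, create a left root $v$, call Child$(v,0)$, create a tag node, and choose both signs uniformly. Rule (7) gives the required law.

**Draws next to a basis vector.** For a described signed basis vector $\beta$, we next draw $g'$ with probability $m(g')\langle\beta,g'\rangle^2/(\beta^T\Sigma\beta)$.

Suppose that $\beta=[v,h,a]$. By the symmetry above, the probabilities of links and ends, written in the symbols of $v$, do not depend on its label. The player can draw these directly. If $h=0$, the result should instead be a cross vector with probability $1/(\ell+1)$. That vector is produced by Child$(v,a)$, a new tag node and uniform signs.

Suppose that $\beta=\pm f_{r,\alpha_u}$ with $r$ known. The result should be a cross vector with probability $3p_r/(\ell Kd_r)$, and otherwise $\pm\beta$ with a uniform sign. To obtain the cross vector, repeatedly create a left root and a child and request both, until the pair has the required value of $r$. Use that pair with the tag node $u$ and uniform signs. A pair succeeds with probability $p_r$, so the unconditional expected number of pairs is at most $3/(\ell K)$.

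**Draws from a row.** Let $g=\sum_\mu a_\mu\beta_\mu$ be a description, with at most three terms. Repeat the following round until it accepts.

1. Choose $\mu$ with probability $a_\mu^2/\|g\|^2$. If this is the tag term of a cross vector, open $g$. This happens with probability less than $1/K$.
2. Continue with probability $\beta_\mu^T\Sigma\beta_\mu/2$, which is known and at most $1$. Otherwise start a new round.
3. Draw $g'$ next to $\beta_\mu$.
4. Accept with probability $\langle g,g'\rangle^2\big/\big(3\sum_{\mu'}a_{\mu'}^2\langle\beta_{\mu'},g'\rangle^2\big)$. This is at most $1$ by Cauchy–Schwarz, and takes $O(1)$ tests to compute.

A round outputs $g'$ with probability $m(g')\langle g,g'\rangle^2/(6\|g\|^2)$, so the accepted vector has the correct law. By Lemma 9(b), a round accepts with probability $g^T\Sigma g/(6\|g\|^2)\ge1/6$. All these laws hold conditionally on $S$ and on every existing label, since each draw uses fresh nodes and coins. The simulation is therefore exact.

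**Cost.** There are $O(T)$ rounds and $O(T)$ tests in expectation. By Lemma 11(a), there are $O(T/K)$ automatic requests in expectation. Tag nodes are isolated and are exposed only by automatic requests, and each such exposure causes at most two further requests. The remaining requests come from item 1 of a round and from draws next to a tag. These contribute $O(1/K)$ per round in expectation, so the total is $O(T/K)$. $\square$
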